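# THE MINIMAX TRACKING EXPONENT OF LINEAR RECURSIONS FOR REGIME SWITCHING MARKOV CHAINS OBSERVED IN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Markov chain, observed in Gaussian noise, is modulated by a hidden Markov parameter that jumps with probability at most $\varepsilon$ per step. We study algorithms that track its current invariant distribution by storing $d$ weighted occupation measures. The measures are updated by a linear recursion with deterministic, possibly time-varying, coefficients, and the estimate is an arbitrary function of their current values. It is proved that, in the worst case over uniformly mixing models, the best mean square error is $\varepsilon^{d/(d+1)}$, up to powers of $\log(1/\varepsilon)$ that do not depend on $d$. The exponent is also determined for every moment of order $p\ge2$, both for the estimation error and for the gap incurred in selecting the most probable state. A bank of $d$ constant step size filters attains all these exponents. The lower bound is not a count of linear statistics: an example shows that five nonrecursive statistics outperform every recursion of order five by a power of $\varepsilon$.

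**Key words.** stochastic approximation, regime switching, tracking, minimax lower bound, linear recursion, memory

**AMS subject classifications.** 62L20, 62C20, 60J10, 93E11

## 1. Introduction.

This paper concerns the limits of linear stochastic approximation for tracking the invariant distribution $\pi(\theta_n)$ of a Markov chain whose transition matrix depends on a slow hidden chain $\theta_n$. The model is that of Yin, Krishnamurthy, and Ion [15], in its version with noisy observations $Y_n$ [15, Remark 5.8]. They study the least mean squares (LMS) recursion

$$z_n=z_{n-1}+\mu(Y_n-z_{n-1}).\tag{1.1}$$

We ask how much is gained by running several such recursions, coupling them, varying their coefficients in time, and processing their values nonlinearly.

**Motivation.** Let $\varepsilon$ be the switching rate. For $\mu=\varepsilon$, Theorem 3.1 of [15] states a mean square error of order $\varepsilon$, and this bound is applied there to adaptive discrete stochastic optimization. Recursion (1.1) does not achieve that order; see Remark 2.2. Nevertheless, order $\varepsilon$ is attainable up to logarithms if enough of the past is kept. The question is how much must be kept.

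We call an algorithm *of order $d$* if it stores $d$ weighted occupation measures, updates them linearly with deterministic coefficients, and applies any memoryless readout. Recursion (1.1), followed by the arg max step of [15, Algorithm 2], has order one. Momentum, iterate averaging, scheduled restarts, decreasing step sizes, and parallel filters all give algorithms of finite order.

**Outline.** For a fixed positive Gaussian noise level and a fixed bound on the mixing rate, we show that the minimax $p$th moment of the error, $p\ge2$, over algorithms of order $d$ is

$$\varepsilon^{\,1-1/(1+r+\cdots+r^d)},\qquad r=p/2,\tag{1.2}$$

up to logarithmic factors, uniformly in $d$. The mean square exponents are thus $1/2,\,2/3,\,3/4,\dots$, and no fixed order reaches the exponent one. The worst-case model depends on $\varepsilon$, but the lower bound holds even if the algorithm is designed for that model.

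The upper bound is an application of Lepski's method. The main work is the lower bound. It rests on a dichotomy for the singular values of the products of matrices that propagate the state. To follow jumps on a new time scale, a recursion must either erase one more direction of its state space on that scale, or partly damp two more directions. In the second case, both directions are erased on the next scale. Either way, each scale uses up a dimension.

**Context.** The classical tracking theory of a single recursion is presented in [2]. For a fixed known hidden Markov model with rare jumps, the optimal error probability has order $\varepsilon\log(1/\varepsilon)$ [9]. In that setting, Pambukyan and Nersisyan [12] find the constants achieved by a single moving average, and Zhao et al. [16] obtain vanishing decoding error with linear recurrent memory. Gafni, Iyengar, and Zeevi [6] study the logarithmic cost of changes in a mean when memory is unrestricted.

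Combining filters with different memories is a familiar device in statistics [7, 10], adaptive filtering [1], and online learning [8]. The closest trade-off we know is due to Lu and Hazan [11]. They exchange the number of parallel learners against adaptive regret, and they prove a limitation of their look-back technique. Lower bounds on the dimension of a linear recurrence are given in [5, 13] for approximating prescribed linear filters. Those bounds do not address nonlinear readouts, with which linear recursions of growing order approximate every fading memory operator [3]. To our knowledge, the lower bound in (1.2) is new even for a bank of two LMS filters with an arbitrary readout.

Section 2 sets up the problem, and section 3 proves the upper bound. Section 4 contains the deterministic analysis of linear recursions, which section 5 turns into the lower bound. Section 6 gives consequences and the nonrecursive example.

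We write $z'$ for the transpose, $z^i$ for the $i$th coordinate, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. Time intervals consist of integers, and $L=\log(1/\varepsilon)$. The letter $K$ denotes a positive constant that may change from line to line. Such constants, and the meaning of "$\varepsilon$ small," depend only on the parameters $S,\kappa,\sigma,p$ below. They never depend on $d$.

## 2. Formulation of the problem.

Fix $S\ge2$, $\kappa\in(0,1]$, $\sigma>0$, and $p\ge2$, and put $r=p/2$. A *model* is a system that satisfies the following conditions.

**(M)** $\{\theta_n\}$ is a Markov chain on a finite set, with any initial law and with transition matrix $I+\varepsilon Q$. Here $Q$ is an irreducible generator with $|q_{ii}|\le1$.

**(S)** Given the path $\theta=\{\theta_n\}$, the sequence $\{X_n\}$ is a Markov chain on the unit vectors $e_1,\dots,e_S$. Its step from $X_{n-1}$ to $X_n$ uses the matrix $A(\theta_n)$. Each such matrix is irreducible and aperiodic, and any two of its rows are within total variation distance $1-\kappa$. Its invariant distribution is $\pi(\theta_n)$.

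**(N)** The observations are $Y_n=X_n+\sigma\zeta_n$, where the $\zeta_n$ are independent standard Gaussian vectors, independent of $(X,\theta)$.

*Remark* 2.1. The bounds on $q_{ii}$ and on the rows make the assumptions of [15] uniform. The number of regimes is unrestricted. Our indexing in (S) differs from that of [15] by one step. For bounded estimates, this changes the moments below by at most $K\varepsilon$.

### 2.1. Adaptive algorithms.

An *algorithm of order $d$* has the form

$$Z_n=F_nZ_{n-1}+g_nY_n',\qquad Z_0=0,\qquad \widehat\pi_n=\varphi_n(Z_n).\tag{2.1}$$

Here $Z_n\in\mathbb R^{d\times S}$, the coefficients $F_n\in\mathbb R^{d\times d}$ and $g_n\in\mathbb R^d$ are deterministic, and $\varphi_n$ is a Borel map into $\mathbb R^S$. All of these may depend on $\varepsilon$. No stability is assumed.

Let $i_n$ be the first index that maximizes $\widehat\pi_n^i$. The *selection gap* is

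$$\Gamma_n=\max_i\pi^i(\theta_n)-\pi^{i_n}(\theta_n)\le2|\widehat\pi_n-\pi(\theta_n)|.\tag{2.2}$$

Define

$$R_{d,p}(\varepsilon)=\inf_{\text{order }d}\ \sup_{\text{models}}\ \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbf E|\widehat\pi_n-\pi(\theta_n)|^p,$$

and define $G_{d,p}(\varepsilon)$ in the same way with $\mathbf E\Gamma_n^p$ as the summand.

*Remark* 2.2. Let $S=2$, let $\theta_n=\pm1$ flip with probability $\varepsilon$, and let both rows of $A(\theta_n)$ equal $(\frac12+\frac{\theta_n}4,\frac12-\frac{\theta_n}4)$. In steady state, with or without noise, (1.1) gives

$$\mathbf E[z_n^1\mid\theta]=\tfrac12+\tfrac14u_n,\qquad u_n=\mu\sum_{j\ge0}(1-\mu)^j\theta_{n-j}.$$

With $a=(1-\mu)(1-2\varepsilon)$, summing geometric series yields

$$\mathbf Eu_n\theta_n=\frac{\mu}{1-a},\qquad \mathbf Eu_n^2=\frac{\mu(1+a)}{(2-\mu)(1-a)}.$$

Both tend to $1/3$ when $\mu=\varepsilon\to0$. By Jensen's inequality, the mean square distance of $z_n^1$ from $\mathbf E\pi^1(\theta_n)$ is then at least $1/48-o(1)$. Its mean square distance from $\pi^1(\theta_n)$ is at least $1/24-o(1)$. So the $O(\mu)$ bound of [15, Corollary 3.3] fails with either centering, as the random limit in [15, Theorem 4.5] also indicates. Our proofs use no result of [15].

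### 2.2. Time scales.

Put $\gamma_0=0$, $\gamma_k=1+r+\cdots+r^{k-1}$, and

$$b=\varepsilon^{-1/\gamma_{d+1}}.$$

The rate (1.2) equals $\varepsilon b$. For $0\le k\le d+1$, let $T_k$ be the largest power of two not exceeding $b^{\gamma_k}$. Then $T_0=1$. Since $\gamma_k=1+r\gamma_{k-1}$ and $r\ge1$,

$$\frac b2\le\frac{T_k}{T_{k-1}^r}\le2^rb,\qquad \frac{T_{k+1}T_{k-1}}{T_k^2}\ge\frac14,\qquad \frac1{2\varepsilon}<T_{d+1}\le\frac1\varepsilon.\tag{2.3}$$

## 3. Error of a bank of LMS filters.

Let $\tau_n$ be the largest $j\le n$ such that $\theta_{n-j+1}=\cdots=\theta_n$. By (M), $P(\tau_n=j)\le\varepsilon$ for $j<n$. By (S),

$$\big|\mathbf E[Y_n^i\mid\theta]-\pi^i(\theta_n)\big|\le(1-\kappa)^{\tau_n}.\tag{3.1}$$

**LEMMA 3.1.** *There is a constant $K_1\ge1$ such that the following hold in every model, for $\varepsilon$ small and every coordinate $i$.*

(i) *For deterministic weights $w$, the sum $\sum_{t=1}^nw_tY_t^i$ is within $K_1\sqrt L\,|w|$ of its conditional mean given $\theta$, except with conditional probability at most $\varepsilon^2$.*

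(ii) *If $z_n$ follows (1.1) with $z_0=0$ and $\varepsilon\le\mu\le1$, then on $\{\tau_n\ge L/\mu\}$,*

$$P\big(|z_n^i-\pi^i(\theta_n)|>K_1\sqrt{L\mu}\ \big|\ \theta\big)\le\varepsilon^2 .$$

*Proof.* Condition on $\theta$, put $w_0=0$, and reveal $X_0,X_1,\dots$ in turn. The increment at time $t$ of the Doob martingale of $\sum w_uX_u^i$ is bounded by $\sum_{u\ge t}|w_u|(1-\kappa)^{u-t}$. By Young's inequality, the squares of these bounds sum to at most $|w|^2/\kappa^2$. Azuma's inequality and the Gaussian tail bound give (i).

In (ii), the weights are $\mu(1-\mu)^{n-t}$, so $|w|^2\le\mu$. By (3.1), the conditional bias is at most $\mu/\kappa+(1-\mu)^{\tau_n}\le\mu/\kappa+\varepsilon$. Now apply (i) and enlarge $K_1$. □

We combine filters by intersecting confidence intervals, as in [7, 10].

**ALGORITHM 1** (bank of $d$ filters).

a. For $k=1,\dots,d$, update $z_{k,n}$ by (1.1) with step size $1/T_k$.

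b. For each coordinate $i$, put $\mathcal C_0=[0,1]$. For $k\ge1$, let $\mathcal C_k$ be the closed interval with center $z_{k,n}^i$ and radius $\rho_k=K_1\sqrt{L/T_k}$.

c. Let $\widehat\pi_n^i$ be the midpoint of the last nonempty set among $\mathcal C_0\cap\cdots\cap\mathcal C_k$, $0\le k\le d$.

**THEOREM 3.2.** *For $\varepsilon$ small and every $d\ge1$, we have $R_{d,p}(\varepsilon)\le KL^{r+2}\varepsilon b$.*

*Proof.* Suppose first that $d\le L$, and use Algorithm 1. Let $k^*$ be the largest $k\in\{1,\dots,d\}$ with $\tau_n\ge LT_k$, or zero if there is none. Except with probability $Sd\varepsilon^2$, each coordinate of $\pi(\theta_n)$ lies in its intervals $\mathcal C_0,\dots,\mathcal C_{k^*}$. The output then lies in $\mathcal C_{k^*}$ too, so its error is at most $2\rho_{k^*}$, where $\rho_0=K_1\sqrt L$.

For $k<d$ and large $n$, we have $P(k^*=k)\le\varepsilon LT_{k+1}$. Hence (2.3) gives

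$$\mathbf E|\widehat\pi_n-\pi(\theta_n)|^p\le K\Big(d\varepsilon^2+\frac{L^r}{T_d^r}+\sum_{k=0}^{d-1}\frac{\varepsilon L^{r+1}T_{k+1}}{T_k^r}\Big)\le KdL^{r+1}\varepsilon b.$$

If $d>L$, use the algorithm of order $\lfloor L\rfloor$. Its value of $b$ is at most $e$, while the value for order $d$ is at least one. □

## 4. Forgetting in linear recursions.

This section shows that every recursion (2.1) has a time scale on which it responds in nearly the same way to many pairs of different jumps. We assume throughout the section that $\varepsilon$ is small and that

$$b\ge L^5,\qquad\text{so that}\qquad d+1\le\gamma_{d+1}=\frac{L}{\log b}\le\frac{L}{5\log L}.\tag{4.1}$$

In particular, $d/L$ is as small as we wish.

### 4.1. Normal form.

We first pass to what system theory calls an input normal realization [4]. Introduce auxiliary observations $Y_t=\sigma\zeta_t$ for $-d<t\le0$, independent of everything else. Let $\mathbf Y_n$ be the matrix with rows $Y_t'$, $-d<t\le n$.

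**LEMMA 4.1.** *There are deterministic $d\times(d+n)$ matrices $O_n$ with orthonormal rows, of the form*

$$O_0=I,\qquad O_n=[\,B_nO_{n-1},\ c_n\,],\qquad B_n\in\mathbb R^{d\times d},\ c_n\in\mathbb R^d,$$

*such that $Z_n$ is a linear function of $\widetilde Z_n=O_n\mathbf Y_n$.*

*Proof.* Write $Z_n=H_n\mathbf Y_n$, where $H_0=0$ and $H_n=[F_nH_{n-1},g_n]$. Suppose that the row space $\mathcal W_{n-1}$ of $O_{n-1}$ contains the rows of $H_{n-1}$. Then the $d$ rows of $H_n$ lie in $\mathcal W_{n-1}\oplus\mathbb R$. Choose a $d$-dimensional subspace $\mathcal W_n$ of this space that contains them, and take an orthonormal basis of $\mathcal W_n$ as the rows of $O_n$. □

For $0\le m\le n$, put $\Phi(m,n)=B_n\cdots B_{m+1}$. Let $C(m,n)$ be the matrix with columns $\Phi(t,n)c_t$, $m<t\le n$, and let $\psi(m,n)$ be the sum of these columns. Thus $\psi(m,n)$ is the response at time $n$ to a unit step that begins after time $m$. Since $O_n=[\Phi(m,n)O_m,\,C(m,n)]$,

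$$\Phi(m,n)\Phi(m,n)'+C(m,n)C(m,n)'=I.\tag{4.2}$$

In particular, both matrices are contractions. For $l\le m\le n$,

$$|\psi(m,n)|\le\sqrt{n-m},\qquad \psi(l,n)=\psi(m,n)+\Phi(m,n)\psi(l,m).\tag{4.3}$$

For $J=(m,n]$, list the singular values of $\Phi(m,n)$ in *increasing* order as $\lambda_1(J)\le\cdots\le\lambda_d(J)$. Put $\lambda_0=0$, and put $\lambda_k=1$ for $k>d$. Multiplying by a contraction on either side cannot increase a singular value, so $\lambda_k(J)$ is nonincreasing as $J$ grows. We say that $J$ *erases $k$ directions* if $\lambda_k(J)\le\varepsilon$.

**LEMMA 4.2.** *Let $k,q\ge1$ and $0<\eta\le1$. If $J$ contains $q$ disjoint intervals on each of which $\lambda_k^2\le1-\eta$, then $\lambda_k(J)\le\exp(-q\eta/(2d))$.*

*Proof.* The hypothesis forces $k\le d$. The product $\lambda_k\cdots\lambda_d$ is the norm of the $(d-k+1)$th exterior power of $\Phi$. It is therefore submultiplicative under concatenation of intervals. It also lies between $\lambda_k^d$ and $\lambda_k$. Hence $\lambda_k(J)^d\le(1-\eta)^{q/2}$. □

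### 4.2. A dichotomy.

A *block of level $k$* is an interval $(jT_k,(j+1)T_k]$ with $j\ge0$. Its *children* are the blocks of level $k-1$ that it contains. For $1\le k\le d+1$, put

$$h_k=\sqrt{L^3T_{k-1}},\qquad \eta_k=\frac{h_k^2}{512\,T_k}.$$

A triple $l<m<n$ in one block of level $k$ is called *$k$-confusable* if

$$|\psi(m,n)-\alpha\,\Phi(m,n)\psi(l,m)|\le h_k\quad\text{for some }|\alpha|\le8.\tag{4.4}$$

By (4.3), the left side equals $|(1+\alpha)\psi(m,n)-\alpha\psi(l,n)|$. So (4.4) says that two steps whose heights differ by one produce nearby states.

**LEMMA 4.3.** *Let $J$ be a block of level $k$, where $1\le k\le d+1$, and let $N=\lceil L^3\rceil$. Suppose that $J$ contains times $n_0<\cdots<n_N$ such that*

(a) *each interval $(n_i-2T_{k-1},n_i]$ lies in $J$ and erases $k-1$ directions;*

(b) *no triple $(n_{i-2},n_{i-1},n_i)$ is $k$-confusable.*

*Then either $J$ erases $k$ directions, or $\lambda_{k+1}(J)^2\le1-\eta_k$.*

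*Proof.* Write $s=T_{k-1}$, $T=T_k$, $h=h_k$, and

$$\Phi_i=\Phi(n_{i-1},n_i),\qquad x_i=\psi(n_{i-1},n_i),\qquad y_i=\Phi_ix_{i-1}.$$

For $i\ge2$, condition (b) gives

$$|x_i-\alpha y_i|>h\qquad\text{for all }|\alpha|\le8.\tag{4.5}$$

Taking $\alpha=0$ and using (4.3), we get $h<|x_i|\le\sqrt T$ and $n_i-n_{i-1}>h^2\ge2s$. In particular, $\varepsilon\le h^2/T\le1$.

By (a), there is a subspace $\mathcal V_i$ of dimension $k-1$ whose orthogonal projection $\Pi_i$ satisfies

$$\|\Pi_i\Phi(n_i-2s,n_i)\|\le\varepsilon.\tag{4.6}$$

Split $x_i$ at time $n_i-2s$ by (4.3). This gives $|\Pi_ix_i|\le\sqrt{2s}+\varepsilon\sqrt T$. Likewise $|\Pi_iy_i|\le\varepsilon\sqrt T$. Since $T\le1/\varepsilon$,

$$|\Pi_ix_i|,\ |\Pi_iy_i|\le2\sqrt s=2L^{-3/2}h\qquad(i\ge2).\tag{4.7}$$

*Case* 1: *$|y_i|>|x_i|/8$ for some $i\ge2$.* Write $x=x_i$ and $y=y_i$. The multiple of $y$ nearest to $x$ has coefficient less than $8$ in absolute value. So (4.5) yields

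$$\operatorname{dist}(x,\mathbb Ry)>h,\qquad \operatorname{dist}(y,\mathbb Rx)=\frac{|y|}{|x|}\operatorname{dist}(x,\mathbb Ry)>\frac h8 .$$

Hence $|\alpha x+\beta y|\ge(h/8)\max(|\alpha|,|\beta|)$ for all real $\alpha,\beta$. Let $\bar x,\bar y$ be the projections of $x,y$ on $\mathcal V_i^\perp$. By (4.7),

$$|\alpha\bar x+\beta\bar y|\ge\frac h{16}\sqrt{\alpha^2+\beta^2}.\tag{4.8}$$

Thus $\mathcal V_i\oplus\operatorname{span}(\bar x,\bar y)$ has dimension $k+1$. Let $v=v_1+v_2$ be the orthogonal decomposition of a vector in this space.

Put $\Phi=\Phi(n_{i-2},n_i)$ and $C=C(n_{i-2},n_i)$. The vectors $x$ and $y$ are sums of two disjoint sets of at most $T$ columns of $C$. By the Cauchy–Schwarz inequality and (4.8),

$$|C'v_2|^2\ge\frac{(v_2'\bar x)^2+(v_2'\bar y)^2}{T}\ge\frac{h^2}{256\,T}|v_2|^2=2\eta_k|v_2|^2.$$

By (4.6), $|\Phi'v_1|\le\varepsilon|v_1|$. Using (4.2) for the terms that involve $v_1$, we obtain

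$$\begin{aligned}|C'v|^2&\ge(1-\varepsilon^2)|v_1|^2-2\varepsilon|v_1||v_2|+2\eta_k|v_2|^2\\&\ge(\tfrac12-\varepsilon^2)|v_1|^2+(2\eta_k-2\varepsilon^2)|v_2|^2\ \ge\ \eta_k|v|^2 .\end{aligned}$$

By (4.2) again, $|\Phi'v|^2\le(1-\eta_k)|v|^2$ on a space of dimension $k+1$. Therefore $\lambda_{k+1}(J)^2\le1-\eta_k$.

*Case* 2: *$|y_i|\le|x_i|/8$ for all $i\ge2$.* Call an index $i\ge3$ *tame* if $|x_i|\le e|x_{i-1}|$. Since $1\le|x_i|\le e^{L/2}$ for $i\ge2$, any $\lceil L\rceil$ consecutive indices in $[3,N]$ include a tame one. So at least $L^2/2$ indices are tame.

For tame $i$, we have $|\Phi_ix_{i-1}|\le(e/8)|x_{i-1}|$. By (4.7), the vector $\bar x=(I-\Pi_{i-1})x_{i-1}$ is nonzero and satisfies $|\Phi_i\bar x|\le0.4|\bar x|$. Hence $\Phi_i(I-\Pi_{i-1})$ has norm at most $0.4$ on the $k$-dimensional space $\mathcal V_{i-1}\oplus\mathbb R\bar x$. It follows that

$$\Phi_i(I-\Pi_{i-1})\Phi(n_{i-1}-2s,n_{i-1})$$

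has $k$ singular values that are at most $0.4$. By (4.6), this matrix is within $\varepsilon$ of $\Phi(n_{i-1}-2s,n_i)$ in operator norm. Since $n_{i-1}-2s\ge n_{i-2}$, we conclude that $\lambda_k((n_{i-2},n_i])\le1/2$.

At least $L^2/4$ tame indices have the same parity, and their intervals $(n_{i-2},n_i]$ are disjoint. Lemma 4.2 and (4.1) give $\lambda_k(J)\le\exp(-3L^2/(32d))\le\varepsilon$. □

### 4.3. Counting the scales.

Because the coefficients vary in time, different blocks may fall on different sides of the dichotomy. We handle this by following a randomly chosen nested sequence of blocks.

**PROPOSITION 4.4.** *Under (4.1), every block of level $d+1$ contains, for some $k\in\{1,\dots,d+1\}$, more than $L^{-14}\,T_{d+1}T_k^2$ triples that are $k$-confusable.*

*Proof.* Suppose that this fails for some block. Choose a time uniformly from it, and let $J_k$ be the block of level $k$ containing that time. Define the events

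$$\mathcal E_k=\{J_k\text{ erases }k\text{ directions}\},\qquad \mathcal D_k=\{\lambda_{k+1}(J_k)^2\le1-\eta_k\}.$$

The event $\mathcal E_0$ is certain, $\mathcal E_{d+1}$ is impossible, and $\mathcal D_k$ is impossible for $k\ge d$.

Given $J_k$, the block $J_{k-1}$ is a uniformly distributed child. So, for any property of blocks,

$$P\big(J_{k-1}\text{ has it, but less than a fraction }1/L\text{ of the children of }J_k\text{ do}\big)\le1/L.\tag{4.9}$$

We claim that

$$P\big(\mathcal E_{k-1}\setminus(\mathcal E_k\cup\mathcal D_k)\big)\le2/L\qquad(1\le k\le d+1),\tag{4.10}$$

$$P(\mathcal D_k\setminus\mathcal E_{k+1})\le1/L\qquad(1\le k\le d).\tag{4.11}$$

For (4.10), note that the expected number of $k$-confusable triples in $J_k$ is at most $L^{-14}T_k^3$. By Markov's inequality, there are fewer than $T_k^3/(64L^{12})$ of them, except with probability at most $1/L$. Suppose that this bound holds. By (4.9), we may also suppose that at least a fraction $1/L$ of the children of $J_k$ erase $k-1$ directions.

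Discard the first and last child of $J_k$, and let $D$ be the union of the right neighbors of the remaining erasing children. There are at least $L^5/2$ children, so $D$ has at least $T_k/(2L)\ge N+1$ elements. Every time in $D$ satisfies condition (a) of Lemma 4.3.

A uniformly chosen $(N+1)$-element subset of $D$ contains a given triple with probability at most

$$\big(2L(N+1)/T_k\big)^3\le64L^{12}/T_k^3.$$

Some such subset therefore contains no $k$-confusable triple. Lemma 4.3 now gives (4.10).

For (4.11), suppose that at least a fraction $1/L$ of the children of $J_{k+1}$ have $\lambda_{k+1}^2\le1-\eta_k$. By (2.3), their number $q$ satisfies

$$q\eta_k\ge\frac{L^2}{512}\cdot\frac{T_{k+1}T_{k-1}}{T_k^2}\ge\frac{L^2}{2048}.$$

By Lemma 4.2 and (4.1), $J_{k+1}$ erases $k+1$ directions. Together with (4.9), this proves (4.11).

Since $3(d+1)/L<1$, some outcome avoids all the events in (4.10) and (4.11). For that outcome, let $k-1\le d$ be the largest index such that $\mathcal E_{k-1}$ occurs. Then $\mathcal D_k$ occurs. Hence $k<d$ and $\mathcal E_{k+1}$ occurs, which contradicts maximality. □

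## 5. Lower bound.

### 5.1. The hypermodel.

Let $\nu$ be the probability law on $\{\varepsilon^2\le|v|\le1/L\}$ with density proportional to $1/|v|$. On this set, its density is at least $1/(4L|v|)$.

Define a process $(U_n,V_n)$ with $U_0\sim\nu$ and $V_0=0$. At each step, independently of the past, one of the following happens.

- With probability $\varepsilon/2$ there is a *reset*: $U$ is redrawn from $\nu$, and $V$ is set to zero.
- With probability $\varepsilon/2$ there is a *kick*: $U$ is kept, and $V$ is redrawn from $\nu$.
- Otherwise nothing changes.

Let $[v]$ be the multiple of $\varepsilon^2$ nearest to $v$, and put $\theta_n=([U_n],[V_n])$. On the finitely many values that it takes with positive probability, $\theta_n$ is a Markov chain satisfying (M). Let every row of $A(\theta_n)$ be the transpose of

$$\pi(\theta_n)=S^{-1}(1,\dots,1)'+f_n(e_1-e_2),\qquad f_n=[U_n]+[V_n].\tag{5.1}$$

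For small $\varepsilon$, condition (S) holds, and the $X_n$, $n\ge1$, are independent given $\theta$. This model does not depend on $d$, on $p$, or on the algorithm.

**THEOREM 5.1.** *For $\varepsilon$ small and every $d\ge1$, every algorithm of order $d$ satisfies, in this model,*

$$\frac1{T_{d+1}}\sum_{n\in J}\mathbf E\Gamma_n^p\ge\frac{\varepsilon b}{KL^{3r+16}}$$

*on every block $J$ of level $d+1$.*

Two observations will be used. First, $V_t=0$ exactly when the last event up to time $t$ was a reset, or there was none. Hence $P(V_t=0)\ge1/2$, and $U_t$ has law $\nu$ given $V_t=0$.

The second is Le Cam's two-point argument [14]. Consider two parameter paths, one with $f_n\ge a>0$ and the other with $f_n\le-a$. On the first path, any choice $i_n\ne1$ has gap at least $a$. On the second, so does the choice $i_n=1$. If the two conditional laws of $i_n$ are within total variation distance $1/2$, then

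$$\mathbf E[\Gamma_n^p\mid\text{first path}]+\mathbf E[\Gamma_n^p\mid\text{second path}]\ge a^p/2.\tag{5.2}$$

### 5.2. Cost of a confusable triple.

Fix a block $J=(t_0,t_0+T_{d+1}]$. Let $\mathbf E^\circ$ denote expectation over the history of $(U,V)$ up to $t_0$, conditioned on $V_{t_0}=0$.

For $m<n$ in $J$, let $\ell(m,n,v)$ be the conditional mean of $\Gamma_n^p$ given this history, and given that the only event in $(t_0,n]$ is a kick at time $m+1$ with value $v$. Put

$$\Lambda(m,n)=\mathbf E^\circ\!\int\ell(m,n,v)\,\nu(dv).$$

Different values of $m$ describe disjoint events, and $(1-\varepsilon)^{1/\varepsilon}\ge1/4$. Therefore

$$\mathbf E\Gamma_n^p\ge\frac{\varepsilon}{16}\sum_{m\in J,\ m<n}\Lambda(m,n)\qquad(n\in J).\tag{5.3}$$

**LEMMA 5.2.** *Assume (4.1). If $(l,m,n)$ is a $k$-confusable triple in $J$, then*

$$\Lambda(m,n)+\Lambda(l,n)\ge\frac1{KL^{3r+2}\,T_{k-1}^r}.$$

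*Proof.* Take $\alpha$ from (4.4). Moving it by at most $\varepsilon$, we can arrange that $|\alpha|\le8$, $|\alpha|\ge\varepsilon$, and $|1+\alpha|\ge\varepsilon$. By (4.3), we still have

$$|(1+\alpha)\psi(m,n)-\alpha\psi(l,n)|\le2h_k.$$

Put $\delta=\sigma/(16h_k)$. Since $L^{3/2}\le h_k\le L^{3/2}\varepsilon^{-1/2}$, we have $\delta\ge\varepsilon$ and $18\delta\le1/L$.

For $\Delta\in[\delta,2\delta]$, compare two continuations of the same history. The first has a single kick, of value $(1+\alpha)\Delta$, at time $m+1$. The second has a single kick, of value $\alpha\Delta$, at time $l+1$. Both values belong to the support of $\nu$.

Let $\chi$ be the difference of the two sequences $f_t$ on $(l,n]$. Then $|\chi_t|\le3/L$. Allowing for rounding,

$$|C(l,n)\chi|\le4\delta h_k+\varepsilon^{3/2}\le\sigma/2.$$

Couple the two sequences $X_t$, independently over $t$, so that they agree for $t\le l$ and differ by $\xi_t(e_1-e_2)$ afterwards. Here $\xi_t$ equals $\operatorname{sign}\chi_t$ with probability $|\chi_t|$ and is zero otherwise. The parts of $\widetilde Z_n$ contributed by $X$ then differ by $M=C(l,n)\xi\,(e_1-e_2)'$. By (4.2), $|C(l,n)|^2\le d$. So (4.1) gives

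$$\mathbf E|M|^2\le2\big(\sigma^2/4+3d/L\big)\le\sigma^2.$$

Since $O_n$ has orthonormal rows, the remaining part of $\widetilde Z_n$ has independent $N(0,\sigma^2)$ entries. It is independent of $X$. Translating this Gaussian law by $M$ moves it by at most $|M|/(2\sigma)$ in total variation. Hence the two conditional laws of $\widetilde Z_n$ are within distance $1/2$. By Lemma 4.1, the same holds for $i_n$.

Now suppose that

$$U_{t_0}\in[-\alpha\Delta-2\Delta/3,\ -\alpha\Delta-\Delta/3].\tag{5.4}$$

Then $f_n\ge\delta/4$ on the first path and $f_n\le-\delta/4$ on the second. The interval in (5.4) has length at least $\delta/3$ and lies in $[-18\delta,18\delta]$. Its $\nu$-measure is thus at least $(\delta/3-2\varepsilon^2)/(72L\delta)\ge1/(288L)$. By (5.2),

$$\mathbf E^\circ\big[\ell(m,n,(1+\alpha)\Delta)+\ell(l,n,\alpha\Delta)\big]\ge\frac{\delta^p}{KL}.$$

Integrate over $[\delta,2\delta]$ against $d\Delta/(4L\Delta)$. The measure $dv/|v|$ is invariant under multiplication by any nonzero number, so the left side integrates to at most $\Lambda(m,n)+\Lambda(l,n)$. The right side integrates to at least $\delta^p/(KL^2)$. Finally, $\delta^p=(\sigma/16)^p(L^3T_{k-1})^{-r}$. □

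*Proof of Theorem* 5.1. Suppose first that $b\ge L^5$. Take $k$ from Proposition 4.4, and sum Lemma 5.2 over the $k$-confusable triples in $J$. A given pair of times belongs to at most $T_k$ of them. By (2.3),

$$\sum_{m<n\text{ in }J}\Lambda(m,n)\ge\frac{L^{-14}T_{d+1}T_k}{KL^{3r+2}T_{k-1}^r}\ge\frac{T_{d+1}\,b}{KL^{3r+16}}.$$

The assertion follows from (5.3).

Now suppose that $b<L^5$. Fix $n$, and consider histories with $V_{n-1}=0$ and $U_{n-1}\in[1/(4L),1/(2L)]$. Compare the absence of an event at time $n$ with a kick whose value lies in $[-1/L,-3/(4L)]$. Only the law of $X_n$ changes, and it changes by at most $2/L$ in total variation. So (5.2) applies with $a=1/(5L)$. Each of the two intervals has $\nu$-measure at least $1/(KL)$. Hence

$$\mathbf E\Gamma_n^p\ge\frac{\varepsilon}{KL^{p+2}}\ge\frac{\varepsilon b}{KL^{2r+7}},$$

which is stronger than required. □

Theorems 3.2 and 5.1, with (2.2), yield the main result.

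**THEOREM 5.3.** *Consider the models satisfying* (M), (S), *and* (N), *and let $p=2r\ge2$. For $\varepsilon$ small and every $d\ge1$, both $R_{d,p}(\varepsilon)$ and $G_{d,p}(\varepsilon)$ lie between*

$$K^{-1}L^{-3r-16}\,\varepsilon^{1-1/(1+r+\cdots+r^d)}\qquad\text{and}\qquad KL^{r+2}\,\varepsilon^{1-1/(1+r+\cdots+r^d)}.$$

*In particular,*

$$K^{-1}L^{-19}\varepsilon^{d/(d+1)}\le R_{d,2}(\varepsilon)\le KL^3\varepsilon^{d/(d+1)}.$$

*Remark* 5.4. On the horizon $n\le1/\varepsilon$, which is the time scale of the limit theorems in [15], two regimes suffice for the lower bound. Draw $U$ and $V$ independently from $\nu$. Let $f_n$ in (5.1) start at $[U]$ and switch between $[U]$ and $[U]+[V]$ with probability $\varepsilon$ per step. Averaged over $(U,V)$, inequality (5.3) holds on the first block. The argument for $b<L^5$ also applies there, since with probability at least $1/4$ no switch has yet occurred. So, for each algorithm, some choice of the two regimes gives the bound of Theorem 5.1 on that block.

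*Remark* 5.5. The following restrictions cannot simply be dropped.

- *Noise.* If $\sigma=0$, the ternary digits of (1.1) with $\mu=2/3$ record all the observations. One filter can then imitate any algorithm.
- *Memoryless readout.* Two consecutive values of (1.1) reveal $Y_n$, so a readout with unrestricted memory sees all the data.
- *Uniformity over models.* For a fixed known model, take $\mu=1/(K'L)$ with $K'$ large, depending on the model. Round (1.1) to the nearest possible value of $\pi(\theta_n)$. Lemma 3.1 then gives error $O(\varepsilon L^2)$.

The theorem does not cover data-dependent coefficients. It also leaves $p<2$ open, since the middle inequality of (2.3), used for (4.11), then fails.

## 6. Application—Memory needed for tracking and selection.

### 6.1. Order of a nearly optimal algorithm.

**COROLLARY 6.1.** *Fix $a\ge r+4$. Let $d(\varepsilon)$ be the least $d$ such that $R_{d,p}(\varepsilon)\le\varepsilon L^a$. As $\varepsilon\to0$,*

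$$d(\varepsilon)\asymp\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\quad\text{if }p=2,\qquad d(\varepsilon)\sim\frac{\log\log(1/\varepsilon)}{\log(p/2)}\quad\text{if }p>2,$$

*where the implied constants may depend on $a$. The same holds with $G_{d,p}$ in place of $R_{d,p}$.*

*Proof.* By Theorem 5.3, the condition $b\le L$ is sufficient and $b\le L^{a+3r+17}$ is necessary. Since $\log b=L/\gamma_{d+1}$, each condition asks that $\gamma_{d+1}$ be at least a constant multiple of $L/\log L$. Finally, $\gamma_{d+1}$ equals $d+1$ if $r=1$ and $(r^{d+1}-1)/(r-1)$ if $r>1$. □

The statement about $G_{d,p}$ concerns the last step of [15, Algorithm 2], which selects a candidate from an occupation measure. The chain (5.1) is a random search of the kind used there. It proposes one of the other $S-1$ candidates uniformly and accepts candidate $j$ with probability $(S-1)\pi^j(\theta_n)$. When this search is recorded in noise as in (N), selecting a candidate with small squared gap is as hard, up to logarithms, as estimating the whole invariant distribution.

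### 6.2. Nonrecursive occupation measures.

One might expect $d$ linear statistics of any kind to serve only $d$ time scales. This is false, so the proof of Theorem 5.3 has to use the recursion.

**PROPOSITION 6.2.** *For $\varepsilon$ small, there are five sums $\sum_tw_tY_{n-t}$ with deterministic scalar weights, and a Borel function $\widehat\pi_n$ of these sums, such that in every model and for all large $n$,*

$$\mathbf E|\widehat\pi_n-\pi(\theta_n)|^2\le KL^7\varepsilon^{6/7}.$$

By contrast, $R_{5,2}(\varepsilon)\ge\varepsilon^{5/6}/(KL^{19})$.

*Proof.* Put $\beta=\varepsilon^{-1/7}$ and $T=\lfloor\beta^4\rfloor$. Two of the sums are LMS filters with step sizes $\beta^{-5}$ and $\beta^{-6}$. To define the other three, put $W_j(0)=0$ and, for $1\le t\le T$,

$$W_0(t)=t/T,\qquad W_1(t)=\sqrt t\,(1-t/T),\qquad W_2(t)=W_1(t)\log t.$$

Fix a coordinate $i$, and let

$$u_j=\sum_{t=0}^{T-1}\big(W_j(t+1)-W_j(t)\big)Y^i_{n-t}.$$

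The weights of $u_0$ have norm $T^{-1/2}$. For $j=1,2$, the derivative of $W_j$ is bounded by $KL/\sqrt t$ on $[1,T]$, so the weights of $u_j$ have norm at most $KL^{3/2}$.

Except with probability $(\varepsilon T)^2$, the sequence $\theta_{n-T+1},\dots,\theta_n$ changes at most once. Suppose so, and put $\tau=\min(\tau_n,T)$ and $c=\pi^i(\theta_n)$. For some $\Delta$, the value $\pi^i(\theta_{n-t})$ equals $c$ for $t<\tau$ and $c-\Delta$ for $\tau\le t<T$. By (3.1), the absolute deviations of the conditional means of $Y^i_{n-t}$ from these values sum to at most $2/\kappa$.

Put $D=\Delta(1-\tau/T)$. By Lemma 3.1, there is $\rho=KL^2$ such that, except with probability $3\varepsilon^2$,

$$|u_0-c+D|\le\rho/\sqrt T,\qquad |u_1-D\sqrt\tau|\le\rho,\qquad |u_2-D\sqrt\tau\log\tau|\le\rho.\tag{6.1}$$

Let $\widehat\tau$ be the largest $t\in\{1,\dots,T\}$ with $|u_2-u_1\log t|\le2L\rho$, or one if there is none. Put $\widehat c=u_0+u_1/\sqrt{\widehat\tau}$.

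Under (6.1), the value $t=\tau$ passes this test. Hence $\widehat\tau\ge\tau$ and $|u_1|\log(\widehat\tau/\tau)\le4L\rho$. Since $\tau^{-1/2}-\widehat\tau^{-1/2}\le\log(\widehat\tau/\tau)/(2\sqrt\tau)$,

$$|\widehat c-c|\le\frac{\rho}{\sqrt T}+\frac{\rho}{\sqrt\tau}+\frac{2L\rho}{\sqrt\tau}\le\frac{4L\rho}{\sqrt\tau}.$$

Let $\mathcal C_1$ be the interval with center $\widehat c$ and radius $4L\rho/\sqrt T$. It contains $c$ when $\tau_n\ge T$. Let $\mathcal C_2$ and $\mathcal C_3$ be the confidence intervals of Lemma 3.1(ii) for the step sizes $\beta^{-5}$ and $\beta^{-6}$. Output the midpoint of the last nonempty intersection $\mathcal C_1\cap\cdots\cap\mathcal C_k$, projected onto $[0,1]$.

Outside events of total probability at most $(\varepsilon T)^2+5\varepsilon^2$, the squared error is at most $KL^6/\tau$. It is at most $KL\beta^{-5}$ if $\tau_n\ge L\beta^5$, and at most $KL\beta^{-6}$ if $\tau_n\ge L\beta^6$. The mean square error is therefore at most

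$$K\Big((\varepsilon T)^2+\varepsilon^2+\sum_{t=1}^{T-1}\frac{\varepsilon L^6}{t}+\frac{\varepsilon L^7\beta^5}{T}+\varepsilon L^2\beta+L\beta^{-6}\Big)\le KL^7\beta^{-6}.\qquad\square$$
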